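\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AEM}{\mathcal{A}_{\mathsf{EM}}}
\newcommand{\ANSGD}{\mathcal{A}_{\mathsf{NSGD}}}

\title{Joint Differential Privacy across Data Owners\\ from One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Huang, Jiang, Liu, Mahdian, Mao and Mirrokni on stochastic convex optimization under joint differential privacy. Our algorithm minimizes over the personalized parameters and samples the shared ones. A single moment bound, proved in a few lines from the Pr\'ekopa--Leindler inequality, gives both privacy and generalization. We recover the record-level and user-level rates with explicit constants and a smaller logarithm at the user level. The change of algorithm is needed: we show that the noisy SGD for which these rates were first stated does not have the claimed privacy.
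\end{abstract}

\section{Introduction}

Suppose several data owners train models that have a shared part and a personalized part. An owner's model may depend freely on her own users, but whatever the other owners receive must protect those users. Joint differential privacy (joint-DP) \cite{KPRU} formalizes this requirement.

Huang et al.\ \cite{HJL} stated that, for convex Lipschitz losses, the cost of joint-DP depends on the dimension of the shared part and not on that of the personalized parts. Their argument combines the privacy accounting of subsampled noisy SGD, its convergence analysis, the stability of SGD on nonsmooth losses, and group privacy. In this paper we prove the bound with an algorithm that draws a single sample, and none of these four tools is used.

\subsection{Our Contributions}

\paragraph{Problem setting.}
We keep the notation of \cite{HJL}. There are $n$ owners. Owner $j$ has $m$ records $\calS_j=(z_{ij})_{i\in[m]}$, split evenly among $r$ users, and $\calS=(\calS_1,\dots,\calS_n)$. Her personalized parameter is $x_j\in\X\subset\RR^k$, and the shared parameter is $u\in\U\subset\RR^\ell$. Both domains are compact and convex, with diameters $D_\X$ and $D_\U$. We write
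\[
y=(x_1,\dots,x_n,u)\in K:=\X^n\times\U,\qquad R:=\sqrt{nD_\X^2+D_\U^2}.
\]
The loss $h(x,u,z)$ is convex and $L$-Lipschitz in $(x,u)$. Privacy is required for all datasets. For accuracy, the records are independent with $z_{ij}\sim\mathcal P_j$. The population and empirical losses are
\[
f(y)=\frac1n\sum_{j}\E_{z\sim\mathcal P_j}h(x_j,u,z),\qquad
f_\calS(y)=\frac1{mn}\sum_{i,j}h(x_j,u,z_{ij}).
\]
The excess population loss of an output $Y$ is $\E f(Y)-\min_K f$. We do not need the assumption of \cite{HJL} that all owners have the same optimal $u$.

\paragraph{User-Level Joint Differential Privacy.}
Like \cite{HJL}, we work in the billboard model \cite{HHRRW}. A trusted server publishes a differentially private message, and each owner computes her model from that message and her own records.

\paragraph{Our Theoretical Result.}
We prove the main theorem of \cite{HJL} in the following form.

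\begin{theorem}[User-level joint-DP, informal]\label{thm:informal}
For $0<\eps\le10$ and $0<\delta\le1/2$, there is a user-level $(\eps,\delta)$ joint-DP algorithm in the billboard model whose excess population loss is
\[
O\Big(RL\Big(\frac1{\sqrt{mn}}+\frac{\sqrt{\ell\log(1/\delta)}}{\eps nr}\Big)\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} gives the constants. The result implies Theorem~1.1 of \cite{HJL}, which has $\log(m/\delta)$ in place of $\log(1/\delta)$.\footnote{We read the condition $\delta<1/\mathrm{poly}(n)$ of \cite{HJL} as including $\delta\le1/2$, which their Lemma~3.2 assumes explicitly.} It also implies both rates in their Theorem~3.1: the user-level rate, which has $\log(m/(r\delta))$, and the record-level rate, which is the case $r=m$.

Their Theorem~3.1 further asserts that a particular algorithm, $\ANSGD$, provides these guarantees. We do not prove that assertion, because it is false. Appendix~\ref{app:sgd} gives a counterexample to its privacy claim. That appendix plays no part in our proof.

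\subsection{Related Work}

Personalization under joint-DP was studied by Jain et al.\ \cite{JRSST} for linear regression and by Bietti et al.\ \cite{BWDLW} for smooth convex losses. Both protect an owner's whole dataset, which is the case $r=1$. The statement for general $r$ and nonsmooth losses is from \cite{HJL}, and we know of no later proof of it.

Our algorithm is a version of the exponential mechanism \cite{MT}. Minami et al.\ \cite{MASN} analyzed its privacy for strongly convex objectives through log-Sobolev inequalities. Gopi, Lee and Liu \cite{GLL} showed that its regularized form attains the optimal rates for ordinary private convex optimization; see also \cite{GTU}. They use isoperimetry for privacy and a Wasserstein bound for generalization, and \cite{GLLST} gives proofs by localization. Without personalized parameters, our Lemma~\ref{lem:moment} reduces to the R\'enyi bound of \cite[Corollary~4.3]{GLL}.

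The closest algorithm is that of Lowy and Liu \cite{LL} for bilevel optimization. They also solve an inner problem without noise and apply the regularized mechanism to the outer variable. Their $(\eps,\delta)$ analysis uses smoothness to reduce to \cite{GLL}. Section~\ref{sec:disc} shows why that reduction is unavailable here.

Our proof borrows several ideas. Deriving concentration from the Pr\'ekopa--Leindler inequality is due to Maurey \cite{Mau} and Bobkov and Ledoux \cite{BL}. Wang, Lei and Fienberg \cite{WLF} identified the generalization gap of a Gibbs sampler with its average privacy loss. The replace-one argument \cite{BE} and the passage from moments to $(\eps,\delta)$-privacy \cite{ACG} are standard. Lemma~\ref{lem:opt} is known \cite{KV,dKL}, and we include its proof. Our contribution is a moment bound that survives partial minimization, with a direct proof.

\section{Preliminaries}

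Two datasets are \emph{$j$-neighbors} if they differ only in the records of one user of owner $j$.

\begin{definition}[Joint differential privacy \cite{KPRU}]
Let $\mathcal A_{-j}$ denote the output of $\mathcal A$ with $x_j$ removed. The algorithm $\mathcal A$ is user-level $(\eps,\delta)$ joint-DP if
\[
\Pr[\mathcal A_{-j}(\calS)\in\mathcal E]\le e^\eps\Pr[\mathcal A_{-j}(\calS')\in\mathcal E]+\delta
\]
for all $j$, all $j$-neighbors $\calS,\calS'$ and all events $\mathcal E$. Record-level joint-DP is the case $r=m$.
\end{definition}

Besides the inequalities of Markov and Jensen, we use one classical fact. Its short textbook proof is recalled in Appendix~\ref{app:pl}.

\begin{lemma}[Pr\'ekopa--Leindler; see \cite{Gar}]\label{lem:pl}
Let $0<t<1$, and let $A,B,C:\RR^\ell\to[0,\infty)$ be bounded Borel functions with compact support. If $C(tu+(1-t)v)\ge A(u)^tB(v)^{1-t}$ for all $u,v$, then $\int C\ge(\int A)^t(\int B)^{1-t}$.
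\end{lemma}

A function $F$ is \emph{$\mu$-strongly convex} if, for all $y,y'$ and $t\in[0,1]$,
\[
F(ty+(1-t)y')\le tF(y)+(1-t)F(y')-\tfrac\mu2\,t(1-t)\|y-y'\|^2 .
\]

\paragraph{Normalizations.}
We may assume $L,R>0$. We translate $\X$ and $\U$ to contain the origin, so that $\|y\|\le R$ on $K$. Passing to the span of $\U$ can only lower $\ell$, so we assume that $\U$ has positive volume. (If $\U$ is a point, integration means evaluation at that point.) Subtracting $h(0,0,z)$ from the loss changes neither our algorithm nor its excess loss. We may therefore take $h$ to be bounded, which makes all expectations below finite.

\section{An $(\eps,\delta)$ Joint-DP Algorithm}

\subsection{Joint-DP by a Moment Bound}

\paragraph{Sampling after partial minimization.}
Let $F:K\to\RR$ be continuous and strongly convex. For $u\in\U$, let $y_F(u)$ be the minimizer of $F$ on the slice $\X^n\times\{u\}$. It is unique, and hence continuous in $u$ by compactness. Put $p_F(u)=e^{-F(y_F(u))}$ on $\U$ and $p_F=0$ elsewhere. By definition,
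\begin{equation}\label{eq:slice}
p_F(u)\ge e^{-F(x,u)}\qquad\text{for every }(x,u)\in K.
\end{equation}
Call $F$ \emph{normalized} if $\int p_F=1$, which can always be arranged by adding a constant. For normalized $F$, let $Y_F$ be the random point $y_F(u)$ with $u\sim p_F$.

On input $\calS$, our algorithm outputs $Y=Y_{F_\calS}$ for
\[
F_\calS(y)=\beta\Big(f_\calS(y)+\frac\lambda2\|y\|^2\Big)+c_\calS ,
\]
where $c_\calS$ is the normalizing constant. This function is $\beta\lambda$-strongly convex. For fixed $u$ it splits into a sum over owners, so each owner can compute her part of $Y$ alone.

\begin{algorithm}[h]
\caption{$\AEM$: Exponential Mechanism for Joint-DP}
\begin{algorithmic}[1]
\STATE Set $\displaystyle\rho=\frac{\eps^2}{2\eps+4\log(1/\delta)}$, \ $\displaystyle\gamma=\sqrt{\frac1{mn}+\frac{\ell}{\rho n^2r^2}}$, \ $\displaystyle\lambda=\frac{2L\gamma}{R}$, \ $\displaystyle\beta=\frac{\rho\lambda n^2r^2}{2L^2}$.
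\STATE The server draws $u\sim p_{F_\calS}$ and publishes it.
\STATE Owner $j$ keeps $\displaystyle x_j=\arg\min_{x\in\X}\Big\{\frac1{mn}\sum_{i}h(x,u,z_{ij})+\frac\lambda2\|x\|^2\Big\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Record-level and user-level joint-DP]\label{thm:main}
For all $\eps>0$ and $0<\delta<1$, the algorithm $\AEM$ is user-level $(\eps,\delta)$ joint-DP, and its excess population loss is at most
\[
2RL\gamma=2RL\sqrt{\frac1{mn}+\frac{\ell\,(2\eps+4\log(1/\delta))}{\eps^2n^2r^2}}.
\]
\end{theorem}

If $\eps\le10$ and $\delta\le1/2$, then $2\eps+4\log(1/\delta)\le33\log(1/\delta)$, so Theorem~\ref{thm:informal} follows.

Let $y^*$ minimize $f$. Since $\E f_\calS(y^*)=f(y^*)$, the excess loss is
\[
\E f(Y)-f(y^*)=\underbrace{\E[f(Y)-f_\calS(Y)]}_{\phi_{\mathsf{gen}}}+\underbrace{\E[f_\calS(Y)-f_\calS(y^*)]}_{\phi_{\mathsf{opt}}}.
\]
The proof centers on the random variable $(F_{\calS'}-F_\calS)(Y)$, for a dataset $\calS'$ close to $\calS$. Its tail controls privacy and its mean controls $\phi_{\mathsf{gen}}$. The first lemma bounds both.

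\begin{lemma}[Moment bound]\label{lem:moment}
Let $F,F'$ be normalized and $\mu$-strongly convex, and suppose that $W=F'-F$ is $\Delta$-Lipschitz. Put $\kappa=\Delta^2/(2\mu)$. Then
\[
\E\, e^{sW(Y_F)}\le e^{s(1+s)\kappa}\quad\text{for all }s>0,
\qquad\text{and}\qquad \E\, W(Y_F)\le\kappa .
\]
\end{lemma}

\begin{proof}
Let $t=1/(1+s)$, so that $1-t=st$. Fix $u,v\in\U$, and put $y=y_F(u)$, $y'=y_{F'}(v)$ and $d=\|y-y'\|$. The Lipschitz condition gives $F(y')\le F'(y')-W(y)+\Delta d$. Strong convexity of $F$ therefore gives
\[
F(ty+(1-t)y')\le t\big(F(y)-sW(y)\big)+(1-t)F'(y')+(1-t)\Big(\Delta d-\frac{t\mu}2d^2\Big).
\]
The last term is at most $(1-t)\Delta^2/(2t\mu)=s\kappa$. The shared coordinate of $ty+(1-t)y'$ is $tu+(1-t)v$, so by \eqref{eq:slice},
\[
e^{s\kappa}\,p_F(tu+(1-t)v)\ \ge\ \Big(p_F(u)\,e^{sW(y_F(u))}\Big)^{t}\,p_{F'}(v)^{1-t}.
\]
This also holds when $u$ or $v$ lies outside $\U$, since the right side then vanishes. Both $p_F$ and $p_{F'}$ have integral one, so Lemma~\ref{lem:pl} yields $e^{s\kappa}\ge(\E\, e^{sW(Y_F)})^t$. This is the first claim. Jensen's inequality then gives $\E\, W(Y_F)\le(1+s)\kappa$, and we let $s\to0$.
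\end{proof}

The second lemma bounds $\phi_{\mathsf{opt}}$. It is the only place where a dimension enters.

\begin{lemma}[Cost of sampling]\label{lem:opt}
If $F$ is normalized and strongly convex, then $\E F(Y_F)\le F(y^*)+\ell$ for every $y^*=(x^*,u^*)\in K$.
\end{lemma}

\begin{proof}
For $0<t<1$ and $u\in\U$, inequality \eqref{eq:slice} and convexity give
\[
p_F(tu+(1-t)u^*)\ge e^{-F(ty_F(u)+(1-t)y^*)}\ge p_F(u)\,e^{(1-t)(F(y_F(u))-F(y^*))}.
\]
The integral of the left side over $u\in\U$ is at most $t^{-\ell}$. By Jensen's inequality, $(1-t)\,\E[F(Y_F)-F(y^*)]\le\ell\log(1/t)$. Divide by $1-t$ and let $t\to1$.
\end{proof}

We now prove the two parts of Theorem~\ref{thm:main}.

\subsubsection{Record-Level and User-Level Privacy}

Let $\calS,\calS'$ be $j$-neighbors, and write $F=F_\calS$ and $F'=F_{\calS'}$. At most $m/r$ records differ, so $W=F'-F$ is $2\beta L/(nr)$-Lipschitz. Lemma~\ref{lem:moment} applies with $\kappa=2\beta L^2/(\lambda n^2r^2)=\rho$. For $s=2\log(1/\delta)/\eps$ we have $(1+s)\rho=\eps/2$, and Markov's inequality gives
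\[
\Pr[W(Y_F)>\eps]\le e^{s(1+s)\rho-s\eps}=e^{-s\eps/2}=\delta .
\]
Whenever $W(y_F(u))\le\eps$, inequality \eqref{eq:slice} for $F'$ gives
\[
p_F(u)=e^{-F(y_F(u))}\le e^\eps e^{-F'(y_F(u))}\le e^\eps p_{F'}(u).
\]
Hence $\int_{\mathcal E}p_F\le e^\eps\int_{\mathcal E}p_{F'}+\delta$ for every event $\mathcal E$, so the published $u$ is $(\eps,\delta)$-DP. For $j'\ne j$, the parameter $x_{j'}$ is the same function of $u$ under both datasets. This proves joint-DP.

\subsubsection{Population Loss}

Fix $(i,j)$, and form $\calS'$ by replacing $z_{ij}$ with a sample $z'\sim\mathcal P_j$ independent of $(\calS,Y)$. Then
\[
W(y)=F_{\calS'}(y)-F_\calS(y)=\frac\beta{mn}\big(h(x_j,u,z')-h(x_j,u,z_{ij})\big)+c_{\calS'}-c_\calS
\]
is $2\beta L/(mn)$-Lipschitz. Applying Lemma~\ref{lem:moment} conditionally on $\calS$ and $z'$ gives $\E\, W(Y)\le2\beta L^2/(\lambda m^2n^2)$. The datasets $\calS$ and $\calS'$ have the same law, so $\E c_{\calS'}=\E c_\calS$. Writing $Y=(x,u)$, we obtain
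\[
\E\big[h(x_j,u,z')-h(x_j,u,z_{ij})\big]\le\frac{2L^2}{\lambda mn}.
\]
The average of the left side over all $(i,j)$ is $\phi_{\mathsf{gen}}$.

Lemma~\ref{lem:opt} for $F_\calS$, together with $\|y^*\|\le R$, gives $\phi_{\mathsf{opt}}\le\ell/\beta+\lambda R^2/2$. Therefore
\[
\phi_{\mathsf{gen}}+\phi_{\mathsf{opt}}\le\frac{2L^2}{\lambda mn}+\frac\ell\beta+\frac{\lambda R^2}2
=\frac{2L^2\gamma^2}\lambda+\frac{\lambda R^2}2=2RL\gamma .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Discussions}\label{sec:disc}

The table compares the ingredients of the two arguments.
\begin{center}
\begin{tabular}{lll}
\toprule
Step & Huang et al.\ \cite{HJL} & This paper\\
\midrule
Privacy & subsampling and composition (cited) & Lemma~\ref{lem:moment}, tail\\
Generalization & stability of nonsmooth SGD (cited, \cite{BFGT}) & Lemma~\ref{lem:moment}, mean\\
Optimization & convergence of noisy SGD & Lemma~\ref{lem:opt}\\
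Records to users & group privacy (cited) & no separate step\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Why the known sampling theorem does not suffice.}
Applying \cite{GLL} to all of $y$ would put $nk+\ell$ in place of $\ell$. Applying it to $u$ alone would require $\min_xF'-\min_xF$ to have a small Lipschitz constant, and this can fail. On $[-1,1]^2$, take
\[
F(x,u)=|u-2\Delta x|+\tfrac12(x^2+u^2),\qquad F'=F+\Delta x,\qquad 0<\Delta\le\tfrac12 .
\]
For $|u|\le2\Delta^2$, both functions are minimized at $x=u/(2\Delta)$. The difference of the minima is then $u/2$, however small $\Delta$ is. Lemma~\ref{lem:moment} avoids this problem by measuring the distance $d$ in $K$ while integrating only over $\U$.

\paragraph{Computation.}
The theorems of \cite{HJL} state no running time, and we claim none. The density $p_{F_\calS}$ is log-concave, and evaluating it up to normalization amounts to solving $n$ strongly convex problems. Exact computation is not essential. A sampler with total variation error $\tau$ adds at most $(1+e^\eps)\tau$ to $\delta$ and $\tau RL$ to the loss. If each owner computes her $x_j$ to within distance $\tau$, the loss grows by at most $\tau L$ and privacy is unaffected.

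\section{Conclusion}

The joint-DP rates of \cite{HJL} hold for all convex Lipschitz losses, and one moment bound accounts for both privacy and generalization. It would be interesting to know whether a method as cheap as SGD attains the same rates.

\appendix

\section{Comparison to Noisy SGD}\label{app:sgd}

Put $N=mn$. In each of $T$ steps, the algorithm $\ANSGD$ of \cite{HJL} picks a uniformly random record $z_{ij}$ and takes a projected subgradient step of size $\eta$ in $(x_j,u)$. It adds noise $b_t\sim\mathcal N(0,\sigma^2I)$ to the $u$-part of the subgradient only. It returns the average $(\bar x,\bar u)$ of the iterates $0,\dots,T-1$.

The record-level analysis in \cite{HJL} takes $T\ge N^2$ and $\sigma=c\sqrt T/N$, where $c=L\sqrt{\log(1/\delta)}/\eps$. With the other parameters fixed, the step size that balances their risk bound satisfies $\eta T/N=\Theta(m^{-1/2})$.

Amplification by subsampling requires that, given the released iterates, a record affect only the steps in which it is drawn. Here a record also moves the unreleased $x_j$, and so it affects later steps that draw other records of the same owner. The next result shows that no constant factor in the noise repairs this.

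\begin{proposition}
Fix $n\ge1$, $c>0$, $\eps>0$ and $0<\delta<1$. There is a convex $2$-Lipschitz loss on $\X\times\U=[-1,1]^2$ with the following property. Run $\ANSGD$ from the origin with $T\ge N^2$, $\sigma=c\sqrt T/N$ and any $\eta>0$ such that $\theta:=\eta T/N\to0$ as $m\to\infty$. Then, for all large $m$, the output $\bar u$ is not record-level $(\eps,\delta)$-DP.
\end{proposition}

\begin{proof}
Choose $0<a\le1/2$ with $16a^2c^2<(1-\delta)/(1+e^\eps)$, and let
\[
h(x,u,z)=z_1|u-ax|-z_2x,\qquad z\in\{0,1\}^2 .
\]
Owner 1 has $m-1$ records $(1,0)$ and one special record $(1,\xi)$, where $\xi\in\{0,1\}$. All other records are $(0,0)$. We recover $\xi$ from $\bar u$.

First consider the iteration without projections. Let $x_t$ be owner 1's parameter at time $t$, and put $v_t=u_t-ax_t$ and $w_t=x_t+au_t$. Let $I_t$ indicate that step $t$ draws the special record. Let $g_t$ be the subgradient of $|\cdot|$ used at $v_t$ if step $t$ draws owner 1, and $g_t=0$ otherwise. Then
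\[
v_{t+1}=v_t-\eta\big((1+a^2)g_t+a\xi I_t+b_t\big),\qquad
w_{t+1}=w_t+\eta(\xi I_t-ab_t).
\]

\emph{The coordinate $v$ is negligible.} Since $(1+a^2)/n-a/N\ge1/(2n)$ and $1+a^2+a\le2$,
\begin{equation}\label{eq:drift}
\E[v_{t+1}^2\mid\text{past}]\le v_t^2-\frac\eta n|v_t|+\eta^2(4+\sigma^2).
\end{equation}
Also $T\eta^2(4+\sigma^2)\le(4+c^2)\theta^2$. Taking expectations and summing over $t$ shows that the average $\bar v$ satisfies $\E|\bar v|\le(4+c^2)\theta/m$.

\emph{The coordinate $w$ reveals $\xi$.} We have $\bar w=\eta\sum_{t<T}\frac{T-1-t}T(\xi I_t-ab_t)$, a sum of independent terms. Thus $\bar w/\theta$ has mean $\xi(T-1)/(2T)$ and variance at most $1/N+a^2c^2$. Now
\[
Q:=\frac{(1+a^2)\bar u}{a\theta}=\frac{\bar w}\theta+\frac{\bar v}{a\theta}.
\]
By the inequalities of Chebyshev and Markov, guessing $\xi=1$ exactly when $Q>1/4$ errs with probability at most $q=16a^2c^2+o(1)$, for either value of $\xi$.

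\emph{Projections are unlikely.} By \eqref{eq:drift}, the process $v_t^2+(T-t)\eta^2(4+\sigma^2)$ is a nonnegative supermartingale with initial value $O(\theta^2)$. Doob's inequality for the partial sums of the $b_t$ gives $\E\max_t|w_t|\le(1+2ac)\theta$. So with probability $1-o(1)$ we have $|v_t|,|w_t|\le1/2$ for all $t\le T$, and hence $|x_t|,|u_t|\le3/4$. On that event the projected and unprojected iterations agree. The error bound $q=16a^2c^2+o(1)$ therefore holds for $\ANSGD$ itself.

Privacy would force $1-q\le e^\eps q+\delta$. For large $m$ this contradicts the choice of $a$.
\end{proof}

\section{The Pr\'ekopa--Leindler Inequality}\label{app:pl}

We recall the standard proof of Lemma~\ref{lem:pl}; see \cite{Gar}.

Let $\ell=1$. If $P,Q\subset\RR$ are nonempty and compact, then $P+Q$ contains $P+\min Q$ and $\max P+Q$, which share exactly one point. So $|P+Q|\ge|P|+|Q|$. We may assume that neither $A$ nor $B$ vanishes identically, and rescale the three functions so that $\sup A=\sup B=1$. For $0<\tau<1$, the set $\{C>\tau\}$ contains $t\{A>\tau\}+(1-t)\{B>\tau\}$, and both summands are nonempty. Approximating them from inside by compact sets gives
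\[
|\{C>\tau\}|\ge t\,|\{A>\tau\}|+(1-t)\,|\{B>\tau\}| .
\]
Integrating over $\tau\in(0,1)$ yields $\int C\ge t\int A+(1-t)\int B\ge(\int A)^t(\int B)^{1-t}$.

For $\ell>1$, integrate out the last coordinate. By the case $\ell=1$, the three resulting functions satisfy the hypothesis on $\RR^{\ell-1}$, and induction finishes the proof.\qed

\end{document}
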